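# Fast Rates for Nearest Neighbor Classifiers Require the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang showed that the Euclidean $k$-nearest neighbor classifier attains the parametric rate $d/n$ in logistic regression with a standard Gaussian design. We ask what happens under other norms, and determine the rate for every norm on $\mathbb R^d$. If the unit ball is not a Euclidean ball, let $m$ be the lowest degree in which its moments fail to be rotation invariant. With the best $k$, the worst-case excess risk has order $n^{-2m/(2m+d)}$ when $d>2m$, and $n^{-1/2}$ times an explicit power of $\log n$ otherwise. The parametric rate therefore characterizes the Euclidean norm. For the $\ell_p$ norm and an explicit regression vector, we also find the entire learning curve up to absolute constants. With $\varepsilon=|1/p-1/2|$ and $d\gtrsim\log(1/\varepsilon)$, it is $\min\{1,\ d/n+\varepsilon^2n^{-8/(d+8)}\}$.

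## 1 Introduction

A nearest neighbor classifier needs a distance, and on $\mathbb R^d$ this is usually a norm. All norms on $\mathbb R^d$ are equivalent, and the standard theory gives them all the same convergence rate. We show that in a basic classification model the norm decides the exponent.

Let $d\ge2$, and consider $n$ independent observations from the logistic model
$$
X\sim\gamma\triangleq\mathcal N(0,I_d),\qquad \mathbb P[Y=1\mid X=x]=\frac1{1+e^{-\theta\cdot x}}=\frac{1+g(\theta\cdot x)}2,\tag{1}
$$
where $\theta\in S^{d-1}$ and $g(t)=\tanh(t/2)$. The Bayes rule is $f^*(x)=\mathbf 1\{\theta\cdot x\ge0\}$. Fix a norm $\|\cdot\|$ with unit ball $K$. The $k$-nearest neighbor ($k$-NN) classifier $\hat f_{n,k}$ predicts 1 at $x$ if at least half of the $k$ observations closest to $x$ in this norm have label 1. Its expected excess risk is
$$
\mathcal E_{n,k}(\theta)=\int|g(\theta\cdot x)|\ \mathbb P[\hat f_{n,k}(x)\ne f^*(x)]\,\gamma(dx).\tag{2}
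$$

For the Euclidean norm, Yang and Zhang [YZ25, Theorem 3] proved that $k\asymp n$ gives the minimax rate $d/n$ when $d\ge C\log n$. They also showed that changing the design can produce a fast phase followed by a slow one. We keep their model (1) and vary the norm instead.

- *Which norms keep the fast rate?*
- *What is the learning curve for the others?*

### 1.1 Contributions

**The exact rate for every norm.** Theorem 1 gives the order of the worst-case excess risk for every non-Euclidean norm and all $1\le k\le n$. It depends on $K$ through one integer, defined in (3). Only multiples of the Euclidean norm attain the rate $1/n$. No other norm has an exponent above $1/2$ (Corollary 1).

**A curse of dimensionality for $\ell_p$ norms.** Theorem 3 is a lower bound with an absolute constant, valid for all $p,d,n,k$. For each fixed $p\neq2$, including the Manhattan and maximum norms, reaching a small constant excess risk takes $e^{\Omega(d)}$ samples. For $p=2$ it takes $O(d)$.

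**A three-phase curve with matching bounds.** For $p$ near 2, Theorem 2 identifies a parametric phase, a plateau and a nonparametric phase in the unmodified model (1). The upper and lower bounds agree up to absolute constants at every sample size.

**Connection to previous results.** The closest study of the choice of norm is by Snapp and Venkatesh [SV98]. They expand the risk for fixed $k$ under weighted $\ell_p$ metrics and find that a weighted Euclidean metric is asymptotically best. There the norm changes a coefficient, whereas here it changes the exponent. For the two-phase example in [YZ25, Theorems 4 and 5], the upper and lower bounds do not match.

### 1.2 Background on Norms and Convergence Rates

The $k$-NN rule is universally consistent under every norm on $\mathbb R^d$ [Sto77, CKP20]. The usual rates assume Hölder smoothness, a margin condition and a lower bound on the mass of balls [CD14, GKM16]. A change of norm affects only the constants in these assumptions.

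For the Euclidean norm and twice differentiable models with light tails, Cannings, Berrett and Samworth [CBS20] obtain the expansion $B_1/k+B_2(k/n)^{4/d}$ when $d\ge5$ and $n^\beta\le k\le n^{1-\beta}$. They show that for $d\le4$ the tails of the design can dominate and limit the rate to about $n^{-1/2}$. The same tail effect produces our threshold $d=2m$. To exclude a fast rate we must also treat $k\asymp n$, where local expansions do not apply.

**Notations.** We write $|x|$ for the Euclidean norm and $\langle x\rangle=1+|x|$. In every dimension, $\gamma$ and $\phi$ denote the standard Gaussian measure and density. We put $\rho=k/n$ and decompose $x=x_\perp+s\theta$ with $s=\theta\cdot x$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 2 Error Rates for General Norms

### 2.1 Pointwise Bounds

As in [CD14, YZ25], we study the average label in a ball. For $0<r\le\infty$, define
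$$
M(x,r)=\gamma(x+rK),\qquad V(x,r)=\int_{x+rK}g(\theta\cdot z)\,\gamma(dz),\qquad v=V/M.
$$
Let $\hat r$ be the distance from $x$ to its $(k+1)$th nearest neighbor, with $\hat r=\infty$ if $k=n$. Given $\hat r$, the number of votes for label 1 is $\mathrm{Binom}(k,(1+v(x,\hat r))/2)$ [KR92]. This turns bounds on $v$ into risk bounds.

**Proposition 1.**

(a) *Let $a>0$ and $\beta\ge0$ be even functions of $x$. Suppose that $v(x,r)\ge a(x)(s\wedge1)-\beta(x)$ whenever $s>0$ and $\rho/2\le M(x,r)\le3\rho/2$. With $\Delta=1\wedge\frac{\beta+k^{-1/2}}a$,*
$$
\mathcal E_{n,k}(\theta)\lesssim e^{-ck}+\mathbb E\sup_{|s|\le1}\Delta(X_\perp+s\theta)^2+\mathbb E\Delta(X)^3.
$$

(b) *If $s>0$, then $\mathbb P[\hat f_{n,k}(x)\ne f^*(x)]\ge\frac18\,\mathbb P[v(x,\hat r)\le1/(10\sqrt k)]$.*

(c) *Let $A\subseteq\theta^\perp$ and $\delta:A\to[0,1]$. Suppose that $v(x,r)\le1/(10\sqrt k)$ whenever $x_\perp\in A$, $0<s\le\delta(x_\perp)$ and $\rho/4\le M(x,r)\le8\rho$. Then $\mathcal E_{n,k}(\theta)\gtrsim\mathbb E[\delta(X_\perp)^2;\,X_\perp\in A]$.*

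### 2.2 Excess Risk via Moments of the Unit Ball

**Definition 1.** Let $T_j(x)$ be the average of $(x\cdot y)^j$ over $y\in K$. The *anisotropy degree* of $K$ is
$$
m=m(K)\triangleq\inf\{j\ge1:\ T_j\text{ is not constant on }S^{d-1}\}.\tag{3}
$$

The odd $T_j$ vanish. Along even $j$, the function $T_j^{1/j}$ converges to the support function of $K$. So $m$ is a finite even number unless $K$ is a Euclidean ball. Define
$$
B(\rho)=\begin{cases}\rho^{2m/d},&d>2m,\\ \rho\,\log^{d-3/2}(e/\rho),&d=2m,\\ \rho\,\log^{d-5/2}(e/\rho),&d<2m.\end{cases}
$$

**Theorem 1.** *Suppose that $K$ is not a Euclidean ball. For all $\theta$ and all $1\le k\le n$,*
$$
\mathcal E_{n,k}(\theta)\le C_K\big(1/k+B(k/n)\big).
$$
*For every $\theta$ in a nonempty open subset of $S^{d-1}$ and all $1\le k\le n$,*
$$
\mathcal E_{n,k}(\theta)\ge c_{K,\theta}\big(1/k+B(k/n)\big),\qquad c_{K,\theta}>0.
$$

Minimizing over $k$, and taking the Euclidean case from Theorem 2 below, gives the full list of rates.

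**Corollary 1.** *For every norm and all $n\ge2$, with constants depending on $K$,*
$$
\sup_\theta\min_k\mathcal E_{n,k}(\theta)\asymp\min_k\sup_\theta\mathcal E_{n,k}(\theta)\asymp
\begin{cases}
n^{-1},&K\text{ a Euclidean ball},\\
n^{-1/2}(\log n)^{(2d-5)/4},&d<2m<\infty,\\
n^{-1/2}(\log n)^{(2d-3)/4},&d=2m,\\
n^{-2m/(2m+d)},&d>2m.
\end{cases}
$$

**Proof Sketch.** The function $g(\theta\cdot z)\phi(z)$ is odd under reflection in $\theta^\perp$. Average it over a small ball centered on $\theta^\perp$. Every Taylor term of degree below $m$ cancels, so the decision boundary at $x$ moves by about $r^m\langle x\rangle^{m-1}$. Integrating the square of this shift gives $B(\rho)$.

For $k\asymp n$ we use two geometric arguments. A ball of fixed mass with a distant center is nearly a half-space, and its normal is the gradient of the norm rather than the direction of the center. For a ball of mass near one, the vote is decided by the contact points of $K$ with its inscribed Euclidean ball. We construct an open set of $\theta$ for which both effects give the wrong label. Details are in Appendix B.

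**Remark 1 (Examples).**

- We have $m=2$ exactly when the uniform distribution on $K$ has a non-scalar covariance. This covers every ellipsoid other than a ball, and gives $n^{-4/(d+4)}$ for $d\ge5$.
- The $\ell_p$ norms with $p\ne2$ have $m=4$, and rate $n^{-8/(d+8)}$ for $d\ge9$. Indeed, $T_2$ is constant by symmetry. The sections of $K$ parallel to the first coordinate plane are planar $\ell_p$ balls, whose radial function is strictly monotone between an axis and a diagonal. Hence $\int_K\operatorname{Re}(y_1+iy_2)^4\,dy\ne0$.
- The degree $m$ is an analogue of the strength of a spherical design [DGS77], and it is unbounded in every dimension. Cut small congruent caps from a Euclidean ball around the points of an antipodal spherical $t$-design, which exists by [SZ84]. For $|x|=1$, the integral of $(x\cdot y)^j$ over the cap at $u$ is a polynomial of degree at most $j$ in $x\cdot u$. Hence $m>t$.

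**Remark 2 (On the choice of $\theta$).** Some restriction on $\theta$ in the lower bound is to be expected. If $K$ is symmetric under reflection in $\theta^\perp$, then $v$ vanishes on $\theta^\perp$ at every radius.

## 3 Multiphase and Slow Rates for $\ell_p$ Norms

The constants in Theorem 1 depend on $K$, and hence on $d$. We now remove this dependence for the $\ell_p$ norms, $1\le p\le\infty$. Put
$$
\varepsilon=\Big|\frac1p-\frac12\Big|,\qquad\theta_*=\Big(\cos\frac\pi8,\ \sin\frac\pi8,\ 0,\dots,0\Big).
$$

### 3.1 The Learning Curve

**Theorem 2 (Three phases).** *There is an absolute constant $C$ with the following property. If $p=2$, or if $d\ge C\log(1/\varepsilon)$, then for all $n\ge1$,*
$$
\min_{k}\mathcal E_{n,k}(\theta_*)\asymp\min\Big\{1,\ \frac dn+\varepsilon^2n^{-8/(d+8)}\Big\}.
$$

For small $\varepsilon>0$, the curve has three phases.

| Sample size | Order of the excess risk |
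|---|---|
| $d\le n\le d/\varepsilon^2$ | $d/n$ |
| $d/\varepsilon^2\le n\le e^d$ | $\varepsilon^2$ |
| $n\ge e^d$ | $\varepsilon^2n^{-8/(d+8)}$ |

The choice $k=\lfloor n/2\rfloor$ is optimal in order during the first two phases. The baseline case $p=2$ is the rate of [YZ25] without the condition $d\ge C\log n$, which they conjectured to be unnecessary.

**Proof Sketch.** Conditioning on the last $d-2$ coordinates writes the ball as a mixture of planar $\ell_p$ balls with a random radius $U$. The tail of $U$ is log-concave, which gives estimates uniform in $d$. We compare each planar ball with the disc of equal area. The disc votes correctly, and the comparison costs about $\varepsilon U^4$. For small $\rho$, the scale of $U$ is $\rho^{1/d}$. For $\rho$ near $1/2$, the signal and the comparison error both carry a factor $d^{-1/2}$. See Appendix C.

### 3.2 A Lower Bound for Every $k$

**Theorem 3.** *For all $p\in[1,\infty]$, $d\ge2$ and $1\le k\le n$,*
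$$
\mathcal E_{n,k}(\theta_*)\gtrsim\Big(\frac dn\wedge1\Big)+\frac1k+\varepsilon^2\Big(\frac kn\Big)^{8/d}.
$$

Since $1/k+(k/n)^{8/d}\ge n^{-8/(d+8)}$, an excess risk of $\delta$ requires $n\ge(c\varepsilon^2/\delta)^{1+d/8}$, whatever $k$ is used.

**Proof Sketch.** We group the points of a planar ball into orbits under quarter turns about its center. For a center on the Bayes boundary, the sign of each orbit's vote follows from the monotonicity of $g(t)/\sinh(bt)$. It turns out that the planar ball errs in the same direction at every radius. Mixing over $U$ therefore cannot cancel the error. See Appendix C.

## 4 Conclusions and Discussions

In model (1), nearest neighbors reach the parametric rate only when the unit ball is exactly round. In fixed dimension, the first anisotropic moment sets the exponent. For $\ell_p$ norms in high dimension, the distance from $p=2$ sets the height of a plateau.

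Two questions remain open. Theorem 2 concerns the vector $\theta_*$, and we have not proved its dimension-free upper bound for all $\theta$. We also do not know which quantity should replace $\varepsilon$ for a general high-dimensional norm.

## A Additional Related Works

**Choice of metric.** On the basis of distance contrast, [AHK01] recommend small $p$ in high dimensions. The experiments of [MAG20] find no significant difference in classification between $p=1/2$, $1$ and $2$. Our results give a model in which $p=2$ is exponentially better than $p=1$.

**Faster rates.** Cancelling Taylor terms by moment conditions is the classical idea behind higher-order kernels and the signed neighbor weights of [Sam12]. Here the weights are uniform, and the cancellation comes from the shape of the ball. Multiphase upper bounds based on an exponential margin condition appear in [YSL26].

## B Proofs for Section 2

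### B.1 Proof of Proposition 1

Let $\hat M=M(x,\hat r)$. It is the $(k+1)$th smallest of $n$ independent uniform variables, or 1 if $k=n$. In particular, its law does not depend on $x$. We have $\mathbb E\hat M\le2\rho$ and $\mathbb E\hat M^{-1}=1/\rho$. The Markov and Chernoff inequalities give
$$
\mathbb P[\rho/4\le\hat M\le8\rho]\ge\tfrac12,\qquad\mathbb P\big[\hat M\notin[\rho/2,3\rho/2]\big]\lesssim e^{-ck}.\tag{4}
$$

(a) If $s\wedge1\ge2\Delta$, then $v\ge a(s\wedge1)/2$ at the radii in question. By Hoeffding's inequality, the conditional error probability is then at most $\exp(-(s\wedge1)^2/(8\Delta^2))$. So in all cases the error probability is $\lesssim e^{-ck}+\min\{1,(\Delta/(s\wedge1))^3\}$. Since $v(-x,r)=-v(x,r)$, the same holds with $|s|$ when $s<0$. Now integrate (2), using $\int_0^1s\min\{1,(\Delta/s)^3\}\,ds\lesssim\Delta^2$.

(b) We have $\mathbb P[\mathrm{Binom}(k,\frac12)<k/2]\ge\frac14$. By Pinsker's inequality, raising the success probability to $(1+v)/2$ lowers this by at most $v\sqrt{k/2}$. A negative $v$ only raises it.

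(c) Combine (b), (4) and $g(s)\gtrsim s$ on $[0,1]$. ∎

### B.2 Lemmas for Theorem 1

In the rest of this appendix, $K$ is not a Euclidean ball and constants may depend on $K$.

**Lemma 1.** *For $s\ge0$ and $r>0$,*
$$
v(x,r)\ge c(s\wedge1)-Cr\,(1\wedge r\langle x\rangle)^{m-1}.\tag{5}
$$
*There is $c_0>0$ such that, for $x\in\theta^\perp$, $r\langle x\rangle\le c_0$ and $0\le s\le1$,*
$$
v(x+s\theta,r)\le s-\frac{r^m\,\theta\cdot\nabla T_m(x)}{2\,m!}+C\big(r^m\langle x\rangle^{m-2}+r^{m+1}\langle x\rangle^m\big).\tag{6}
$$

*Proof.* Let $x\in\theta^\perp$ and $r\langle x\rangle\le c_0$. Up to a factor $1+O(r\langle x\rangle)$, the value $v(x,r)$ is the average over $y\in rK$ of
$$
G(y)=g(\theta\cdot y)\,e^{-x\cdot y-|y|^2/2}.
$$
The function $G$ is odd under reflection in $\theta^\perp$, and so is each homogeneous term of its Taylor series at 0. By polarization, the moments of $K$ of degree below $m$ are invariant under all orthogonal maps. The terms of degree below $m$ therefore average to zero.

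The term of degree $m$ is
$$
-\frac{(\theta\cdot y)(x\cdot y)^{m-1}}{2(m-1)!}+O(\langle x\rangle^{m-2}|y|^m).
$$
On $rK$, the derivatives of $G$ of order $m+1$ are $O(\langle x\rangle^m)$, because $g(\theta\cdot y)=O(1/\langle x\rangle)$ there. Hence
$$
v(x,r)=-\frac{r^m\,\theta\cdot\nabla T_m(x)}{2\,m!}+O\big(r^m\langle x\rangle^{m-2}+r^{m+1}\langle x\rangle^m\big).
$$

Next let $y$ have density proportional to $\phi(x+s\theta+y)$ on $rK$. Then
$$
\partial_sv(x+s\theta,r)=\mathbb E g'(s+\theta\cdot y)-\operatorname{Cov}\big(g(s+\theta\cdot y),\ \theta\cdot y\big).
$$
The covariance lies in $[0,Cr^2]$. So for small $c_0$, the derivative lies in $[c,1]$ when $s\in[0,1]$. This proves (6), and it proves (5) when $r\langle x\rangle\le c_0$ and $s\le1$. The other cases of (5) follow from $v(x,r)\ge g(s)-Cr$. ∎

Define
$$
\lambda(x)=\langle x\rangle\big(\rho/\phi(x)\big)^{1/d},\qquad\beta(x)=\langle x\rangle^{-1}\min\{\lambda(x)^m,\lambda(x)^{1/2}\}.
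$$

**Lemma 2.** *There are $c_1,\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and $\rho/4\le M(x,r)\le8\rho$. If $\lambda(x)\le c_1$, then $r\langle x\rangle\asymp\lambda(x)$. In all cases, $r(1\wedge r\langle x\rangle)^{m-1}\lesssim\beta(x)$.*

*Proof.* For $r\langle x\rangle\le1$ we have $M\asymp r^d\phi(x)=\rho\,(r\langle x\rangle/\lambda)^d$. Since $M$ increases with $r$, both claims follow when $\lambda\le c_1$.

If $\lambda>c_1$ and $\rho_0$ is small, then $|x|\ge2$. Let $b$ be the inradius of $K$. We have $br\le|x|$, since otherwise $M\gtrsim1$. If $br|x|\ge2$, then $x+rK$ contains the Euclidean ball of radius $1/|x|$ centered at $(1-br/(2|x|))x$. This gives $8\rho\ge M\gtrsim|x|^{-d}\phi(x)e^{br|x|/4}$. Whether or not $br|x|\ge2$, we conclude that $r\langle x\rangle\lesssim1+\log_+\lambda\lesssim\lambda^{1/2}$. ∎

**Lemma 3.** *There is a nonempty open set $\Theta\subseteq S^{d-1}$ with the following property. For $\theta\in\Theta$ and $\mu_0\in(0,1)$, there are $\mu_1\in(\mu_0,1)$ and nonempty open sets $O_1,O_2\subseteq\{s>0\}$ such that $V(x,r)\le0$ in both of these cases:*

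- *$x\in O_1$ and $M(x,r)\ge\mu_1$;*
- *$x\in O_2$ and $\mu_0\le M(x,r)\le\mu_1$.*

*Proof.* Scale the norm so that its maximum on $S^{d-1}$ is 1, and let $\mathcal C\subsetneq S^{d-1}$ be the set of maximizers. Take a unit vector outside $\mathcal C$ and join it by a shortest arc to a closest point $u\in\mathcal C$. The norm is Lipschitz along this arc and is larger at $u$ than at the start. So it has a positive derivative at some interior point $w$.

Let $\tau$ be the unit tangent at $w$ pointing toward $u$. Then $u$ is the unique point of $\mathcal C$ closest to $w$. Also $\tau\cdot w=0$, $\tau\cdot u>0$, and $\tau\cdot\zeta>0$ for every subgradient $\zeta$ of the norm at $w$. Define
$$
\Theta=\{\theta:\ \theta\cdot w<0,\ \ \theta\cdot u>0,\ \ \theta\cdot\zeta>0\text{ for all such }\zeta\}.
$$
This set is open because the subdifferential is compact. It contains any small tilt of $\tau$ toward $-w$. Fix $\theta\in\Theta$.

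*Mass near one.* Since $\int g(\theta\cdot z)\,\gamma(dz)=0$, it suffices to show that the complement of $x+rK$ has a nonnegative vote. A supporting hyperplane of $K$ at $u$ also supports the inscribed unit ball. So the complement contains the half-space $\{u\cdot(z-x)>r\}$. For fixed $\delta>0$, the measure of $\{|z|>r+u\cdot x+\delta\}$ is negligible relative to this half-space as $r\to\infty$, uniformly in $|x|\le2$.

Write any other point of the complement as $z=x+t\omega$, with $|\omega|=1$ and $t\ge r/\|\omega\|$. From $t+\omega\cdot x\le|z|\le r+u\cdot x+\delta$ we get
$$
r(1/\|\omega\|-1)+(\omega-u)\cdot x\le\delta.
$$
Let $r\to\infty$, $\delta\to0$ and $x\to-w$. Every limit point of such $\omega$ lies in $\mathcal C$ and satisfies $\omega\cdot w\ge u\cdot w$, so it equals $u$. We can therefore fix $\delta$ and a small neighborhood $O_1$ of $-w$ so that all these points have $\theta\cdot z\ge1$ once $r$ is large. Thus $V\le0$ on $O_1$ for all $r$ above some $r_1$. Choose $\mu_1>\mu_0$ so close to 1 that $M\ge\mu_1$ forces $r\ge r_1$ on $O_1$.

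*Intermediate mass.* The norm is differentiable almost everywhere, and its subdifferential is upper semicontinuous. So there is a point $w'$ near $w$ with a gradient $\zeta$ satisfying $\theta\cdot w'<0<\theta\cdot\zeta$. As $t\to\infty$, we have $\|z+tw'\|-t\|w'\|\to\zeta\cdot z$. Hence the ball of mass $\mu$ around $-tw'$ converges in $\gamma$-measure to the half-space $\{\zeta\cdot z<q\}$ of mass $\mu$.

The vote of this half-space is strictly negative, because $\mathbb E[g(\theta\cdot X)\mid\zeta\cdot X]$ is strictly increasing and has mean zero. The vote is 1-Lipschitz in $\mu$, so the convergence is uniform on $[\mu_0,\mu_1]$. Fix a large $t$. By continuity and compactness, a small neighborhood $O_2$ of $-tw'$ works. ∎

### B.3 Proof of Theorem 1

**Upper bound.** We may assume $\rho\le\rho_0$, since otherwise $B(\rho)\gtrsim1$. By (5) and Lemma 2, Proposition 1(a) applies with constant $a$ and bias $C\beta$. For $|s|\le1$ we have $\beta(x_\perp+s\theta)\asymp\beta(x_\perp)$. Therefore
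$$
\mathcal E_{n,k}(\theta)\lesssim\frac1k+\int_{\theta^\perp}\beta^2\phi+\int_{\mathbb R^d}\beta^3\phi.
$$
As a function of $t=|x|$, we have $\lambda=\sqrt{2\pi}\,\rho^{1/d}(1+t)e^{t^2/(2d)}$. It equals 1 at some $t_*\asymp\sqrt{\log(e/\rho)}$, and $|\log\lambda|\ge t_*|t-t_*|/(2d)$. Substitute $\phi=\rho\langle x\rangle^d\lambda^{-d}$ and use polar coordinates. Both integrals are at most a constant times
$$
\rho\int_0^{t_*}(1+t)^{2d-4}\lambda^{2m-d}\,dt+\rho\int_{t_*}^\infty(1+t)^{2d-4}\lambda^{-1/2}\,dt.
$$
The second term is $O(\rho t_*^{2d-5})$. The first is $O(\rho t_*^{2d-5})$ if $d<2m$, is $O(\rho t_*^{2d-3})$ if $d=2m$, and is $O(\rho^{2m/d})$ if $d>2m$. The sum is $O(B(\rho))$.

**Lower bound.** The function $(\theta,x)\mapsto\theta\cdot\nabla T_m(x-(\theta\cdot x)\theta)$ is real analytic on $S^{d-1}\times\mathbb R^d$. It is not identically zero, because $T_m$ is not constant on the sphere. So for a dense open set of $\theta$, the polynomial $\theta\cdot\nabla T_m$ does not vanish identically on $\theta^\perp$. Fix such a $\theta$ in $\Theta$. Constants may now depend on $\theta$.

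This polynomial is odd and homogeneous, so it is at least $c|x|^{m-1}$ on an open cone in $\theta^\perp$. Let $A$ be the part of the cone with $t_0\le|x|\le t_1$. Here $t_0$ is a large constant, and $t_1$ solves $\lambda(t_1)=c_2$ for a small constant $c_2$. After decreasing $\rho_0$, we have $2t_0\le t_1\asymp\sqrt{\log(e/\rho)}$ for $\rho\le\rho_0$.

Let $\rho\le\rho_0$, $x\in A$ and $0<s\le1$, and let the ball around $x+s\theta$ have mass in $[\rho/4,8\rho]$. Lemma 2 gives $r\langle x\rangle\asymp\lambda(x)$, and then (6) gives $v(x+s\theta,r)\le s-c\beta(x)$. Proposition 1(c) with $\delta=c\beta+1/(10\sqrt k)$ yields
$$
\mathcal E_{n,k}(\theta)\gtrsim\frac1k+\rho\int_{t_0}^{t_1}t^{2d-4}\lambda^{2m-d}\,dt\gtrsim\frac1k+B(\rho).
$$
For the last step, integrate over $[t_0,2t_0]$ if $d>2m$, over $[t_0,t_1]$ if $d=2m$, and over $[t_1-1/t_1,t_1]$ if $d<2m$.

For $\rho>\rho_0$, apply Lemma 3 with $\mu_0=\rho_0/4$. By (4), one of the events $\{\hat M\ge\mu_1\}$ and $\{\mu_0\le\hat M\le\mu_1\}$ has probability at least $1/4$, and which one does not depend on $x$. By Proposition 1(b), the error probability is at least $1/32$ throughout $O_1$ or throughout $O_2$. Thus $\mathcal E_{n,k}(\theta)\gtrsim1$. ∎

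## C Proofs for Section 3

Here $\theta=\theta_*$, which we also regard as a vector in $\mathbb R^2$. All constants are absolute. We take $r<\infty$, since $v(x,\infty)=0$.

### C.1 Reduction to the Plane

Write $x=(\xi,x')$ with $\xi\in\mathbb R^2$, and let $Z'$ be standard Gaussian in $\mathbb R^{d-2}$. Let $\Omega$ be the planar $\ell_p$ unit ball, and put $q(z)=g(\theta\cdot z)\phi(z)$ on $\mathbb R^2$. Define
$$
M_u=\gamma(\xi+u\Omega),\qquad V_u=\int_{\xi+u\Omega}q,\qquad U=\big(r^p-\|Z'-x'\|_p^p\big)_+^{1/p}.
$$
For $p=\infty$, take $U=r\,\mathbf 1\{\|Z'-x'\|_\infty<r\}$. Conditioning on the last $d-2$ coordinates gives
$$
M(x,r)=\mathbb EM_U,\qquad V(x,r)=\mathbb EV_U.\tag{7}
$$

Let $w(u)=\mathbb P[U>u]=\mathbb P[\|(u,Z'-x')\|_p<r]$ for $u\ge0$. Marginals of log-concave functions are log-concave [Pré73], so $w$ is log-concave. Hence $w(u+u')w(0)\le w(u)w(u')$. With $H=\sup\{u:w(u)\ge w(0)/2\}$, right-continuity gives
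$$
w(u+H)\le w(u)/2\qquad(u\ge0).\tag{8}
$$

**Lemma 4.** *Write $M=M(x,r)$.*

(a) *If $|x'|^2\le2d$, then $H\gtrsim M^{1/d}$.*

(b) *There is $C$ such that, for $d\ge4$, we have $H\le CM^{1/d}e^{2|x|^2/d}$ whenever the right side is at most 1.*

(c) *If $p\le3$ and $d\ge10$, then $\mathbb E[(U^2+U^4)e^{-U}]\lesssim\sqrt{w(0)/d}$.*

*Proof.* Put $h=rd^{-1/p}$. The $\ell_p$ ball of radius $r$ contains the cube $[-h,h]^d$. It lies in the $\ell_1$ ball of radius $dh$, so its volume is at most $(2eh)^d$. Also $\gamma([t-b,t+b])\ge cb\,e^{-t^2/2}$ for $b\le1$. These facts give
$$
(c(h\wedge1))^de^{-|x|^2/2}\le M\le(2eh)^d.\tag{9}
$$
For $p=\infty$ we have $H=h$, so (a) and (b) follow. For $p<\infty$, let $G(t)=\mathbb P[\|Z'-x'\|_p<t]$. Then $G$ is log-concave and $w(u)=G((r^p-u^p)_+^{1/p})$.

(a) For $\kappa\in(0,1)$, convexity gives $|x'+\kappa y|^2\le(1-\kappa)|x'|^2+|x'+y|^2$. A change of variables then gives
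$$
G(\kappa r)\ge\kappa^{d-2}e^{-(1-\kappa)|x'|^2/2}G(r).
$$
Taking $\kappa=1-1/(10d)$ yields $w(h/10)\ge G(\kappa r)\ge w(0)/2$. So $H\ge h/10$, and (9) applies.

(b) Let $\Lambda=C'e^{|x|^2/d}$ with $C'\ge e$ a large constant. For suitable $C$, (9) gives $\Lambda(h\wedge1)\le CM^{1/d}e^{2|x|^2/d}\le1$. In particular $h<1$, and it suffices to show $H\le\Lambda h$.

The cube and volume bounds in dimension $d-2$ give
$$
G(\Lambda r)/G(r)\ge(c\Lambda)^{d-2}e^{-|x|^2/2}\ge e^d.
$$
By concavity of $\log G$, we get $G(\kappa r)\le e^{-(1-\kappa)d/\Lambda}G(r)$ for $\kappa<1$. If $\Lambda^p\ge d$, then $w(\Lambda h)=0$. Otherwise $w(\Lambda h)=G(\kappa r)$ with $\kappa=(1-\Lambda^p/d)^{1/p}\le1-\Lambda/d$, since $\Lambda^{p-1}\ge p$. In both cases $w(\Lambda h)\le w(0)/e$.

(c) Consider a sum of four terms $|Z'_j-x'_j|^p$. Its density is bounded on $[0,1]$, because the corresponding sublevel sets in $\mathbb R^4$ have volume proportional to $t^{4/p}$. It is bounded on $[1,\infty)$, because one term is then at least $1/4$, and each term has a bounded density on $[1/4,\infty)$.

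If $j$ independent variables have densities at most $C$, their sum has density at most $C\sqrt{2/j}$ [RV15, Theorem 1.2]. So $N=\|Z'-x'\|_p^p$ is a sum of two independent parts $N_1,N_2$, each with density $O(d^{-1/2})$. Choose $t_1+t_2=r^p$ so that $\mathbb P[N_1\le t_1]=\mathbb P[N_2\le t_2]$. By independence, this common value is at most $\sqrt{w(0)}$.

On $\{N<r^p\}$ we have $N_1\le t_1$ or $N_2\le t_2$. Condition on that part and use the density bound for the other:
$$
\mathbb P[0<U\le u]=\mathbb P[r^p-u^p\le N<r^p]\lesssim u^p\sqrt{w(0)/d}.
$$
Summing over unit intervals of $u$ proves (c). ∎

### C.2 Two Planar Inequalities

At angle $\alpha\in(0,\pi/4)$ from an axis, the radial function of $\Omega$ has logarithmic derivative
$$
\frac{\tau-\tau^{p-1}}{1+\tau^p},\qquad\tau=\tan\alpha,
$$
read as $\tau$ when $p=\infty$. This has constant sign and is $O(\varepsilon)$. Its absolute value is $\gtrsim\varepsilon$ on $[\pi/16,3\pi/16]$.

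Take a unit vector $e\perp\theta$ in the plane, and measure angles $\psi$ from $e$ toward $\theta$. Let $L(\psi)$ be the radial function of $\Omega$. We can choose the sign of $e$ so that $L$ is minimal at $\psi=\pi/8$. Then $L$ has period $\pi/2$ and is symmetric about $\pi/8$. It takes values in $[1/\sqrt2,\sqrt2]$, and
$$
L=1+O(\varepsilon),\qquad L(-\psi)-L(\psi)\gtrsim\varepsilon\min\{\psi,\tfrac\pi4-\psi\}\quad(0\le\psi\le\tfrac\pi4).\tag{10}
$$

**Lemma 5.** *There is a constant $u_0\ge2$ such that the following holds for $\xi=-be+s\theta$ with $1\le b\le2$ and $0\le s\le1$.*

(a) *For all $u>0$, we have $V_u\le Csu^2e^{-u}-c\varepsilon u^6\,\mathbf 1\{u\le u_0\}$.*

(b) *If $u\ge u_0$ and $s\le c\varepsilon$, then $V_u\le0$.*

*Proof.* Part (a) holds for any fixed $u_0$, and part (b) determines $u_0$.

(a) First let $s=0$. Use polar coordinates $(t,\psi)$ about $\xi$. Summing $q$ over the four angles $\psi+j\pi/2$ gives $\phi(\xi)e^{-t^2/2}S(t,\psi)$, where
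$$
S(t,\psi)=2g(t\sin\psi)\sinh(bt\cos\psi)-2g(t\cos\psi)\sinh(bt\sin\psi).
$$
Since $S$ is odd in $\psi$,
$$
V_u=-\phi(\xi)\int_0^{\pi/4}\int_{uL(\psi)}^{uL(-\psi)}S(t,\psi)\,te^{-t^2/2}\,dt\,d\psi.
$$
On $(0,\infty)$, the function $g$ is strictly concave and $\sinh$ is convex. So $g(t)/\sinh(bt)$ is strictly decreasing, and $S>0$ for $0<\psi<\pi/4$. By (10), $V_u\le0$ for every $u$.

Near $t=0$ we have $S=\frac{2b^3+b}{48}\,t^4\sin4\psi+O(t^6)$. By compactness, $S\gtrsim t^4$ for $t\le2u_0$ and $\psi\in[\pi/16,3\pi/16]$. Hence $V_u\le-c\varepsilon u^6$ for $u\le u_0$.

Finally, $\partial_sV_u=\int_{\xi+u\Omega}\theta\cdot\nabla q$. The integrand is bounded, has Gaussian decay, and has integral zero over $\mathbb R^2$. Thus $|\partial_sV_u|\lesssim u^2e^{-u}$, which proves (a).

(b) Let $\delta=\arctan(s/b)\le c\varepsilon$, and note that $1\le|\xi|\le3$. Put $T=u\min L$, which is large when $u_0$ is large. Now $-V_u$ is the integral of $q$ outside the ball. Use $g(s+t\sin\psi)\ge g(t\sin\psi)$ and pair $\psi$ with $-\psi$. This gives $-V_u\ge\phi(\xi)\int_0^\pi J(\psi)\,d\psi$, where
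$$
J(\psi)=\int_{uL(\psi)}^\infty A_+(t)\,dt-\int_{uL(-\psi)}^\infty A_-(t)\,dt,\qquad A_\pm(t)=t\,g(t\sin\psi)\,e^{|\xi|t\cos(\psi\pm\delta)-t^2/2}.
$$

For $0<\psi\le3\pi/16$, put $D=u(L(-\psi)-L(\psi))$. By (10), $D\gtrsim\varepsilon u\psi$. For $t\ge T$ and large $u_0$, concavity of $g$ gives
$$
\log\frac{A_-(t+D)}{A_+(t)}\le\frac{2D}t+3D+6t\psi\delta-tD\le-\frac{TD}2.
$$
Therefore $J(\psi)\ge(1-e^{-TD/2})\int_{uL(\psi)}^\infty A_+\ge0$ on this range.

We may assume $\delta+T^{-2}\le\pi/64$. For $|\psi-\pi/8|\le T^{-2}$ we have $uL(\psi)\le T+C/T$ and $1-e^{-TD/2}\gtrsim\varepsilon$. Integrating $A_+$ over an interval of length $1/T$ at these angles yields
$$
\int_0^{3\pi/16}J\gtrsim\varepsilon T^{-2}\exp\big(|\xi|T\cos\tfrac{9\pi}{64}-T^2/2\big).
$$

For $3\pi/16\le\psi\le\pi$ we have $\cos(\psi\pm\delta)\le\cos\frac{11\pi}{64}$. The two lower limits in $J$ differ by $O(\varepsilon T)$, and the two exponents differ by at most $6t\delta$. Hence
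$$
|J(\psi)|\lesssim\varepsilon T^2\exp\big(|\xi|T\cos\tfrac{11\pi}{64}-T^2/2\big).
$$
The first range dominates once $T$ exceeds an absolute constant. ∎

From now on, $\Gamma$ denotes a quantity of the form $Ce^{C|\xi|}$, where $C$ may grow from line to line.

**Lemma 6.** *For all $u>0$ and all $\xi$ with $s=\theta\cdot\xi>0$,*
$$
V_u\ge M_u\Big(\Gamma^{-1}s\,\mathbf 1\{u\le\|\xi\|_p+6\}-\Gamma\varepsilon u^4e^{-u}\Big).
$$

*Proof.* Let $\bar V$ be the integral of $q$ over the disc centered at $\xi$ with the same area as $u\Omega$. Its radius is $\bar u=(1+O(\varepsilon))u$. The symmetric difference of the two sets has area $O(\varepsilon u^2)$ and lies in $\{u/2\le|z-\xi|\le2u\}$. Put $W=e^{-(|\xi|-\bar u)^2/2}$. We first show that
$$
\bar V\ge0\ \text{ for all }u,\qquad\bar V\ge\Gamma^{-1}s\,(u\wedge1)^2\,W\ \text{ for }u\le\|\xi\|_p+6.\tag{11}
$$

Choose coordinates with $\xi=(|\xi|,0)$ and $\theta=(\theta_1,\theta_2)$, so that $\theta_1=s/|\xi|$. Averaging $g(\theta\cdot z)$ over the sign of $z_2$ gives
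$$
\bar g(z)=\frac{\sinh(\theta_1z_1)}{\cosh(\theta_1z_1)+\cosh(\theta_2z_2)},
$$
which is odd in $z_1$. With $\ell=(\bar u^2-z_2^2)^{1/2}$, it follows that
$$
\bar V=\int_{-\bar u}^{\bar u}\phi(z_2)\int_{||\xi|-\ell|}^{|\xi|+\ell}\bar g(z)\,\phi(z_1)\,dz_1\,dz_2\ge0.
$$
Now let $u\le\|\xi\|_p+6$, and keep only $|z_2|\le(\bar u\wedge1)/2$. There $\bar g\gtrsim\tanh(\theta_1z_1)\ge\Gamma^{-1}\theta_1z_1$. Moreover,
$$
\int_{||\xi|-\ell|}^{|\xi|+\ell}z_1\phi(z_1)\,dz_1=\phi(|\xi|-\ell)\big(1-e^{-2|\xi|\ell}\big)\ge\Gamma^{-1}W(|\xi|\wedge1)(u\wedge1).
$$
This proves (11). We now distinguish four cases.

*Case 1: $u\le1$.* Here $M_u$, $u^2W$ and $u^2\phi(\xi)$ agree up to factors $\Gamma$. Expand $q$ about $\xi$ in $V_u-\bar V$. The constant term cancels because the areas agree, and the odd terms vanish. Both sets have scalar second moments, so the quadratic term is $O(\varepsilon u^4)$ times the Laplacian of $q$ at $\xi$. That Laplacian is
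$$
\phi(\xi)\big[g''(s)-2sg'(s)+(|\xi|^2-2)g(s)\big]=O(\Gamma s\,\phi(\xi)).
$$
The fourth-order remainder is at most $\Gamma\varepsilon u^6\phi(\xi)$. Thus
$$
V_u\ge M_u\big(\Gamma^{-1}s-\Gamma\varepsilon su^2-\Gamma\varepsilon u^4\big).
$$
The claim follows from $\Gamma\varepsilon u^2\le\frac12(\Gamma^{-1}+\Gamma^3\varepsilon^2u^4)$ and $s\le|\xi|$.

*Case 2: $1<u\le\|\xi\|_p+6$ and $\varepsilon|\xi|\le1$.* Now $u\le|\xi|+C$ and $uL=\bar u+O(1)$. So $\phi\le\Gamma W$ on both sets, which gives $M_u\le\Gamma W$ and $|V_u-\bar V|\le\Gamma\varepsilon W$. By convexity, $\xi+u\Omega$ contains a disc of radius $1/2$ within distance $O(1)$ of $(1-\bar u/|\xi|)\xi$. Hence $M_u\ge\Gamma^{-1}W$. Since $u^4e^{-u}\ge\Gamma^{-1}$, the claim follows from (11).

*Case 3: $1<u\le\|\xi\|_p+6$ and $\varepsilon|\xi|>1$.* With a large enough constant in $\Gamma$, the bracket in the claim is at most $-1$. Also $V_u\ge-M_u$ always holds.

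*Case 4: $u>\|\xi\|_p+6$.* Here $M_u\ge7/8$. On the symmetric difference, $\phi(z)\lesssim e^{-2|z|}\le\Gamma e^{-u}$. So $V_u\ge\bar V-\Gamma\varepsilon u^2e^{-u}\ge-\Gamma\varepsilon u^4e^{-u}$. ∎

### C.3 Proof of Theorem 3

Apply Proposition 1(c) with
$$
A=\{(-be,x'):\ 1\le b\le2,\ |x'|^2\le2d\},
$$
which has probability $\gtrsim1$. Let $x_\perp\in A$, $0<s\le1$ and $M=M(x,r)\ge\rho/4$. We prove the three terms separately.

**The term $1/k$.** Since $|\xi|\le3$, we have $M_u\gtrsim(u\wedge1)^2$. By (7) and Lemma 5(a),
$$
V\le Cs\,\mathbb E[U^2e^{-U}]\le C'sM.\tag{12}
$$
So we may take $\delta=c/\sqrt k$.

**The term $\varepsilon^2\rho^{8/d}$.** By Lemma 4(a), there is $h_0\asymp\rho^{1/d}$ with $h_0<H\wedge1$. Log-concavity gives
$$
w(h_0)-w(2h_0)\ge\frac{w(h_0)}{w(0)}\big(w(0)-w(h_0)\big).
$$
Hence $\mathbb P[0<U\le h_0]\le2\,\mathbb P[h_0<U\le2h_0]$, and so
$$
\mathbb E[U^2;U\le u_0]\le3h_0^{-4}\,\mathbb E[U^6;U\le u_0].
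$$
For $s\le c\varepsilon$, both parts of Lemma 5 now give
$$
V\le(3Csh_0^{-4}-c\varepsilon)\,\mathbb E[U^6;U\le u_0].
$$
Thus $V\le0$ for $s\le\delta=c'\varepsilon\rho^{4/d}$.

**The term $(d/n)\wedge1$.** If $d<10$ or $\rho<1/d$, this term is $O(1/k)$. If $p>3$ and $\rho\ge1/d$, then $\varepsilon^2\rho^{8/d}\gtrsim1$. In the remaining case, Lemma 4(a) gives $H\gtrsim1$, so $M\ge M_{H/2}\,w(H/2)\gtrsim w(0)$. By (12) and Lemma 4(c),
$$
v\le\frac{Cs}{\sqrt{Md}}\le\frac{2Cs}{\sqrt{\rho d}}.
$$
This is at most $1/(10\sqrt k)$ for $s\le\delta=c(\sqrt{d/n}\wedge1)$. ∎

### C.4 Proof of Theorem 2

The lower bound follows from Theorem 3. For the upper bound, put $u_1=\|\xi\|_p+5$, so that $M_u\ge7/8$ for $u\ge u_1$. Let $M_-=\mathbb E[M_U;U\le u_1+1]$. For $s>0$, (7) and Lemma 6 give
$$
V(x,r)\ge\Gamma^{-1}sM_--\Gamma\varepsilon\,\mathbb E[M_UU^4e^{-U}].\tag{13}
$$

**Fast phase and plateau.** We show that for $n\ge2$ and $k=\lfloor n/2\rfloor$,
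$$
\mathcal E_{n,k}(\theta_*)\lesssim d/n+\varepsilon^2,\tag{14}
$$
provided $p=2$ or $d\ge10$. This is trivial for $p>3$, so let $p\le3$. The relevant radii have $1/6\le M\le3/4$. Since $M\ge\frac78w(u_1)$, we get $w(u_1)\le6/7$.

Let $F$ and $\sigma^2$ be the distribution function and variance of $N=\|Z'-x'\|_p^p$. We claim that $M_-\gtrsim1/(1+\sigma)$. If $w(u_1+1)\le1/12$, then $M_-\ge M-w(u_1+1)\ge1/12$. This is always the case for $d=2$, where $w$ takes only the values 0 and 1.

Otherwise put $t=r^p-u_1^p$, so that $1/12\le F(t)\le6/7$. Chebyshev's inequality gives $t\ge\mathbb EN-4\sigma$, and then $F(t+8\sigma)\ge15/16$. As $N$ is a convex function of $Z'$, the function $F$ is log-concave. Hence $\log F(t)-\log F(t-1)\gtrsim1/\sigma$. Since $w(u_1+1)\le F(t-1)$,
$$
M_-\ge\tfrac78\big(F(t)-F(t-1)\big)\gtrsim1/(1+\sigma).
$$

By Lemma 4(c), the last term of (13) is at most $\Gamma\varepsilon/\sqrt d$, and it vanishes if $p=2$. So Proposition 1(a) applies with
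$$
\Delta\le\Gamma(1+\sigma)\big(\varepsilon d^{-1/2}+n^{-1/2}\big).
$$
Here $\Gamma$ depends only on $\xi$, and $\sigma^2\lesssim\sum_j(1+|x'_j|^6)$ has mean $O(d)$. Using $\Delta^3\le\Delta^2$, we obtain (14).

**Slow phase.** Let $d\ge128$ and $\bar H(x)=C\rho^{1/d}e^{2|x|^2/d}$. Suppose that $\bar H(x)\le1$ and $M\le3\rho/2$. By Lemma 4(b), $H\le\bar H\le1$. Then (8) gives
$$
M-M_-\le w(u_1+1)\le w(u_1)-w(u_1+1)\le\tfrac87M_-,
$$
so $M_-\ge M/3$.

We also have $\mathbb E[M_UU^4e^{-U}]\le\Gamma H^4M$. This is immediate if $H|\xi|>1/4$. Otherwise, use $M_u\lesssim u^2\phi(\xi)e^{2u|\xi|}$ and $w(jH)\le2^{-j}w(0)$ to get
$$
\mathbb E[M_UU^4]\lesssim H^6\phi(\xi)w(0),\qquad\text{while}\qquad M\ge M_{H/2}\,w(H/2)\gtrsim H^2\phi(\xi)w(0).
$$

By (13), $v\ge\Gamma^{-1}s-\Gamma\varepsilon\bar H^4$ wherever $\bar H\le1$. Elsewhere we use the trivial choice $a=1$, $\beta=2$ in Proposition 1(a). Altogether,
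$$
\Delta^2\le\Gamma\big(k^{-1}+\varepsilon^2\bar H^8\big)+\bar H^{d/8}.
$$
We have $\mathbb Ee^{32|X|^2/d}\lesssim1$ and $\mathbb Ee^{|X|^2/4}=2^{d/2}$. With the Cauchy–Schwarz inequality, Proposition 1(a) gives a constant $C_1\ge1$ such that
$$
\mathcal E_{n,k}(\theta_*)\lesssim\frac1k+\varepsilon^2\rho^{8/d}+\big(C_1\rho^{1/d}\big)^{d/8}.\tag{15}
$$

**Choice of $k$.** For $p=2$, the theorem follows from (14) and $\mathcal E_{n,k}\le1$. Let $p\ne2$ and $d\ge C\log(1/\varepsilon)$. Since $\varepsilon\le1/2$, a large $C$ ensures $d\ge128$.

If $n^{-1/(d+8)}>1/(2eC_1)$, then $n^{-8/(d+8)}\gtrsim1$, and (14) and $\mathcal E_{n,k}\le1$ again suffice. Otherwise take $k=\lceil\varepsilon^{-2}n^{8/(d+8)}\rceil$. Then $\rho^{1/d}\le2n^{-1/(d+8)}\le1/(eC_1)$, and in particular $k\le n$. The last term of (15) is at most
$$
(C_1\rho^{1/d})^8e^{8-d/8}\lesssim\varepsilon^2\rho^{8/d}.
$$
Therefore $\mathcal E_{n,k}(\theta_*)\lesssim\varepsilon^2n^{-8/(d+8)}$. ∎
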